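\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PPAD}{\ensuremath{\mathtt{PPAD}}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\DB}{\textsc{Discrete Brouwer}}
\newcommand{\WFP}{\textsc{Word Fixed Point}}
\newcommand{\gate}[2]{[\mathsf{#1};#2]}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\bit}{bit}

\title{PPAD-completeness of Computing Nash Equilibria\\ on Toroidal Win-Lose Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nash equilibrium of a win-lose bimatrix game can be found in polynomial time when the digraph of the game is planar (Addario-Berry et al., 2007). How far beyond the plane does this extend? We prove that computing an exact Nash equilibrium is already \PPAD-complete for win-lose games whose digraph embeds in the torus. The hard digraphs have bounded degree and bounded pathwidth, and they become planar after a bounded number of arcs are deleted. We also prove that the same problem is \PPAD-complete for $K_5$-minor-free win-lose games, and for planar games in which one player has payoffs in $\{0,1\}$ and the other has payoffs in $\{0,1,2\}$.
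\end{abstract}

\section{Introduction}

Every bimatrix game has a Nash equilibrium, and the problem of finding one belongs to the class \PPAD\ of Papadimitriou \cite{Pap94}. Following Daskalakis et al.\ \cite{DGP09}, Chen et al.\ \cite{CDT09} showed that this problem is \PPAD-complete. By a reduction of Abbott et al.\ \cite{AKV05}, it remains so for \emph{win-lose} games, in which every payoff is $0$ or $1$.

A win-lose game is a bipartite digraph, with a vertex for each strategy and an arc for each payoff $1$. One can therefore look for tractable games among the standard classes of graphs. Addario-Berry et al.\ \cite{AOV07} showed that a planar win-lose game has an equilibrium in which both players mix uniformly over their supports, and they found one in polynomial time. They asked which other classes of graphs are tractable. Datta and Krishnamurthy \cite{DK10} extended the algorithm to $K_{3,3}$-minor-free games and to a subclass of the $K_5$-minor-free games, and asked what causes hardness. Both papers search for an undominated induced cycle. An orientation of $K_{3,3}$ shows that such a cycle need not exist in general \cite{AOV07}, but this does not exclude other algorithms.

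Two hardness results are closest to ours. Ishizuka and Kamiyama \cite{IK22}, building on Bonifaci et al.\ \cite{BIL08}, kept planarity and allowed one player a second nonzero payoff value. They proved that deciding the existence of a \emph{uniform} equilibrium is then $\mathtt{NP}$-complete. This leaves open the complexity of finding an arbitrary equilibrium of such a game. Batziou et al.\ \cite{BFGS26} proved \PPAD-hardness for win-lose games with at most three nonzero entries in each row and column of each matrix, even for inverse-polynomial approximation. Their theorem bounds the degree of the digraph, but it gives no bound on the genus and excludes no minor.

\subsection{Our Results}

We consider three ways of enlarging the class of planar win-lose games.
\begin{enumerate}
\item[(1)] Can the plane be replaced by another fixed surface?
\item[(2)] Can the payoff $2$ be allowed in a planar game?
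\item[(3)] Can planarity be replaced by the absence of a $K_5$ minor?
\end{enumerate}
We prove that computing an exact Nash equilibrium is \PPAD-complete for win-lose games on the torus (Theorem~\ref{thm:torus}), for planar games in which only the column player may have the additional payoff $2$ (Theorem~\ref{thm:planar}), and for $K_5$-minor-free win-lose games (Theorem~\ref{thm:minor}). To our knowledge, hardness for win-lose games was not previously known on any proper minor-closed class of graphs.

Together with \cite{AOV07}, these theorems give three complete classifications.
\begin{center}
\begin{tabular}{lcc}
\toprule
Class of games & Polynomial time & \PPAD-complete\\
\midrule
win-lose, orientable genus at most $g$ & $g=0$ & $g\ge1$\\
planar, payoffs in $\{0,1,\dots,k\}$ & $k\le1$ & $k\ge2$\\
win-lose, no $K_t$ minor & $t\le4$ & $t\ge5$\\
\bottomrule
\end{tabular}
\end{center}
A toroidal graph also embeds in every non-orientable surface with at least three crosscaps. Hence the projective plane and the Klein bottle are the only closed surfaces for which question (1) remains open. All our results concern exact equilibria. The reductions use exponentially small differences between probabilities, and we make no claim about inverse-polynomial approximation.

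\paragraph{Technical Overview}
The usual way to embed a hardness construction in a surface is to replace each crossing by a gadget, as in \cite{IK22}. A general planar win-lose gadget of this kind would make planar win-lose games hard, so we cannot expect one. Instead, we carry just two real numbers along a tube, and we close the tube into a torus.

The first step shows that two numbers suffice. We fix six piecewise linear homeomorphisms of $\R^2$ and prove that it is \PPAD-hard to find a fixed point of a given composition of them, clamped to a square. Mehta \cite{Meh14} proved hardness for two-dimensional piecewise linear maps given by general circuits. Deligkas et al.\ \cite{DFS20} reduced the width of these circuits to a constant and applied this to polymatrix games; see also \cite{EGG06} for graphical games of bounded pathwidth. Their circuits may use auxiliary variables and cross wires freely, which we have to avoid. We use a fold in the manner of Smale's horseshoe \cite{Sma67}, and we evaluate a Boolean circuit reversibly \cite{Ben73} on the digits of the two coordinates. Computing on digits by maps of the plane goes back to Moore \cite{Moo90}. Our use of many shifted grids follows the sampling idea of \cite{DGP09}.

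The second step builds the game. Its digraph contains a cyclic \emph{track}, which winds around the tube, and a small gadget that links neighboring turns of the track. The gadget forces every equilibrium to use the whole track, although all arcs have the same weight. It also computes the function $(r,y)\mapsto\max\{r-y,r/2\}$, from which we obtain all six homeomorphisms. Forcing the support by a cyclic chain of implications is familiar from generalized matching pennies \cite{CDT09,BFGS26}, where large payoffs are used for this purpose.

\section{Preliminaries}

We write $a^+=\max\{a,0\}$, and $\|\cdot\|$ for the maximum norm. Distances in $\R^2$ refer to this norm. Maps are composed from right to left.

\subsection{Bimatrix Games}

A bimatrix game consists of finite sets $R$ and $C$ of strategies and two non-negative rational payoff matrices $M_R,M_C$ indexed by $R\times C$. A \emph{Nash equilibrium} is a pair of probability vectors $(x_R,x_C)$ such that every row in the support of $x_R$ maximizes $M_Rx_C$, and every column in the support of $x_C$ maximizes $x_R^{\mathsf T}M_C$.

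\subsection{Edge-Weighted Digraphs Induced by Bimatrix Games}

The digraph of a game has vertex set $R\sqcup C$. It has an arc $u\to v$ of weight $\omega(u,v)>0$ if the strategy $v$ earns $\omega(u,v)$ against the strategy $u$. This reverses the arcs of \cite{AOV07,IK22}, so that arcs point in the direction of influence. Every bipartite digraph with positive rational weights arises from a game. Weights are $1$ unless stated otherwise.

Embeddings, minors and bandwidth refer to the underlying undirected graph. A graph has \emph{bandwidth} at most $b$ if its vertices can be listed so that adjacent vertices are at most $b$ places apart. Its degree is then at most $2b$ and its pathwidth at most $b$. We will use the following observation. If the vertices are divided into cyclically ordered groups of bounded size, and arcs only join groups at bounded cyclic distance, then the bandwidth is bounded. Indeed, we can list the groups in the order $0,1,-1,2,-2,\dots$

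For a vector $x$ indexed by the vertices, put $\pay(v)=\sum_{u\to v}\omega(u,v)x(u)$. We call $x$ an \emph{equilibrium vector} if $x\ge0$, $x\ne0$, and every vertex $v$ satisfies
\[
\pay(v)\le1,\qquad\text{with equality if }x(v)>0.
\]

\begin{lemma}\label{lem:scale}
If every vertex has an outgoing arc, then every Nash equilibrium can be rescaled to an equilibrium vector.
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be the equilibrium payoffs of the row and column players. A column in the support of $x_C$ has an outgoing arc, so some row earns a positive payoff and $\alpha>0$. Likewise $\beta>0$. Take $x=(x_R/\beta,\,x_C/\alpha)$.
\end{proof}

Every vertex in our constructions has an outgoing arc, so we only analyze equilibrium vectors.

\paragraph{Tracks}
A \emph{station} consists of a vertex, called its \emph{head}, and one or two further vertices, called its \emph{exits}, with an arc from the head to each exit. A \emph{track} in a digraph is a cyclic sequence of disjoint stations with two properties: the in-neighbors of each head are exactly the exits of the previous station, and every directed cycle of the digraph contains a head. For an exit $w$ of a station with head $u$, put
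\[
\load(w)=\pay(w)-\omega(u,w)x(u).
\]

\begin{lemma}\label{lem:track}
Let $x$ be an equilibrium vector of a digraph with a track.
\begin{enumerate}
\item[(a)] If a head is positive, then some exit $w$ of the previous station has $\pay(w)=1$.
\item[(b)] If all loads are smaller than $1$, then every head $u$ is positive and
\[
x(u)=\min_w\frac{1-\load(w)}{\omega(u,w)},
\]
where $w$ ranges over the exits of its station.
\end{enumerate}
\end{lemma}
\begin{proof}
A positive vertex has payoff $1$, so it has a positive in-neighbor, which also has payoff $1$. This proves (a). It also shows that some directed cycle is positive, and hence some head is positive. If all loads are smaller than $1$, then by (a) the head preceding a positive head is positive. Thus all heads are positive. All exits have payoff at most $1$, and by (a) equality holds for some exit of each station. This gives the formula.
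\end{proof}

\subsection{The List of Search Problems}

A reduction between search problems maps instances to instances, and solutions of the new instance back to solutions of the original one, both in polynomial time. We refer to \cite{Pap94} for the definition of \PPAD. Throughout, $N=2^n$, where $n\ge1$ is given in unary.

\begin{definition}\DB

\noindent\textbf{Input:} a Boolean circuit computing a coloring $\chi:\{0,\dots,N\}^2\to\{1,2,3\}$ such that $\chi(0,j)=1$ for all $j$, $\chi(i,0)=2$ for $i>0$, and $\chi=3$ on the rest of the boundary.

\noindent\textbf{Task:} find a unit square of the grid whose corners have all three colors.
\end{definition}

Chen and Deng \cite{CD09} proved that this problem is \PPAD-hard; see also \cite[Definition~3.2]{DFS20}. They use the grid $\{0,\dots,N-1\}^2$. Adding a last row and column with the boundary colors creates no new solution.

The six \emph{elementary maps} are the following homeomorphisms of $\R^2$:
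\begin{gather*}
J(a,b)=(b,-a),\qquad D^{\pm1}(a,b)=(2^{\pm1}a,b),\qquad T(a,b)=(a+1,b),\\
U(a,b)=(a,a+b),\qquad B(a,b)=(a+a^+,b).
\end{gather*}
A \emph{word} is a composition of elementary maps, given as the list of its factors. The map $\clamp:\R^2\to[0,N]^2$ replaces each coordinate $a$ by $\min\{a^+,N\}$.

\begin{definition}\WFP

\noindent\textbf{Input:} the number $n$ and a word $\Psi$.

\noindent\textbf{Task:} find a rational point $z\in[0,N]^2$ such that $\clamp(\Psi(z))=z$.
\end{definition}

\section{On the Complexity of Games Close to Planar Win-Lose Games}

Our main result is the next theorem. Here and below, ``bounded'' means bounded by an absolute constant.

\begin{theorem}\label{thm:torus}
Computing an exact Nash equilibrium of a win-lose game whose digraph embeds in the torus is \PPAD-complete. This holds even if the digraph has bounded bandwidth and can be made planar by deleting a bounded number of arcs.
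\end{theorem}

The games in the second theorem are $\langle1,2\rangle$-planar in the terminology of \cite{IK22}.

\begin{theorem}\label{thm:planar}
Computing an exact Nash equilibrium of a planar game with $M_R\in\{0,1\}^{R\times C}$ and $M_C\in\{0,1,2\}^{R\times C}$ is \PPAD-complete, even if the bandwidth is bounded.
\end{theorem}

\begin{theorem}\label{thm:minor}
Computing an exact Nash equilibrium of a $K_5$-minor-free win-lose game is \PPAD-complete, even if the bandwidth is bounded.
\end{theorem}

Membership in \PPAD\ holds for all bimatrix games \cite{Pap94}. Hardness follows from three lemmas, which we prove in Sections~\ref{sec:word}, \ref{sec:torus} and~\ref{sec:planar}.

\begin{lemma}\label{lem:word}
\DB\ reduces to \WFP.
\end{lemma}

\begin{lemma}\label{lem:torus}
\WFP\ reduces to computing a Nash equilibrium of a game with all the properties in Theorem~\ref{thm:torus}.
\end{lemma}

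\begin{lemma}\label{lem:planar}
\WFP\ reduces to computing a Nash equilibrium of a game with all the properties in Theorem~\ref{thm:planar}. The same holds for Theorem~\ref{thm:minor}.
\end{lemma}

\section{Proof of Lemma \ref{lem:word}}\label{sec:word}

We construct a word that moves each point slightly, in a direction determined by the colors of the nearby grid points. For a function $\varphi:\R\to\R$, let
\[
V_\varphi(a,b)=(a,\,b+\varphi(a)).
\]

We first collect some short words. The identities
\[
J^{-1}=J^3,\qquad T^{-1}=J^2TJ^2,\qquad U^{-1}=(JU)^5J,\qquad B^{-1}=D^{-1}J^2BJ^2
\]
show that the inverse of a word is a word, longer by at most a constant factor. Since $J$ and $U$ generate $\mathrm{SL}_2(\Z)$, every fixed matrix in this group is a word. The scalings $(a,b)\mapsto(2^ia,2^jb)$ are words, and so are translations by dyadic vectors, because $D^jTD^{-j}$ translates by $(2^j,0)$. Finally,
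\[
U^{-1}B^{-1}UB(a,b)=(a,\,b+a^+).
\]
Conjugating and inverting this map gives $V_\varphi$ for $\varphi(a)=\pm2^j(a-t)^+$ with $t$ dyadic. All these words can be written down in time polynomial in $|i|$, $|j|$ and the number of binary digits of the dyadic parameters.

\subsection{Periodic Shears}

Let $\rho=1/32$. For $L\in\{\frac12,1,2,4,\dots\}$, let $\sigma_L$ be the odd function of period $2L$ given on $[0,L]$ by
\[
\sigma_L(a)=\min\bigl\{1,\ (32\min\{a,L-a\}-1)^+\bigr\}.
\]
It vanishes within distance $\rho$ of $L\Z$, and it equals $(-1)^{\lfloor a/L\rfloor}$ at distance at least $1/16$ from $L\Z$. Moreover, $\sigma_L(2m-a)=-\sigma_L(a)$ for every $m\in L\Z$. A \emph{wave} is a map $V_{\theta\sigma_L}$ with $\theta=\pm2^j$ and $j\in\Z$. A short word can reproduce exponentially many periods of a wave exactly.

\begin{lemma}\label{lem:wave}
Given such a wave and an integer $\beta\ge1$, we can compute a word that agrees with it on $[-2^\beta,2^\beta]^2$, in time polynomial in $\beta$, $|j|$ and $\log(2L)$.
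\end{lemma}
\begin{proof}
Let $F=F_3F_2F_1$, where
\begin{align*}
F_1(a,b)&=(a,\,b+a^+),\\
F_2(a,b)&=(a-2(b-1)^+,\,b),\\
F_3(a,b)&=(a,b)+2(a+b-1)^+(-1,1).
\end{align*}
Each factor is an $\mathrm{SL}_2(\Z)$-conjugate of one of the shears above, so $F$ is a word. For $|b|\le1$ we claim that
\begin{equation}\label{eq:fold}
\begin{aligned}
F(a,b)&=(a,b)&&\text{if }a\le0,\\
F(a,b)&=(-a,\,a-b+2)&&\text{if }a\ge2,\\
F(a,b)&\in[-2,2]\times\R&&\text{if }0\le a\le2.
\end{aligned}
\end{equation}
If $a\le0$, all three factors fix the point. If $a\ge0$ and $a+b\ge1$, the successive images are $(a,a+b)$, $(2-a-2b,a+b)$ and $(-a,a-b+2)$. If $a\ge0$ and $a+b<1$, the first coordinate of $F(a,b)$ is $a-2(2a+b-1)^+\in[-a,a]$. This proves \eqref{eq:fold}.

Put $\varphi=\theta\sigma_L$ and $\mathcal R_k(Y)=[-\rho,2^kL+\rho]\times[-Y,Y]$, where $Y\ge\max\{1,|\theta|\}$ is a power of two. By induction on $k$, we construct a word that agrees with $V_\varphi$ on $\mathcal R_k(Y)$. For $k=0$, four shears suffice, since on $[-\rho,L+\rho]$ we have
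\[
\varphi(a)=32\theta\bigl((a-\rho)^+-(a-2\rho)^+-(a-L+2\rho)^++(a-L+\rho)^+\bigr).
\]

For the step from $k$ to $k+1$, put $m=2^kL$, $E(a,b)=(64(a-m),\,b/(2Y))$ and $\tilde F=E^{-1}FE$. Let $z=(a,b)\in\mathcal R_{k+1}(Y)$. The second coordinates of $z$ and $V_\varphi z$ lie in $[-2Y,2Y]$, so \eqref{eq:fold} applies to their images under $E$. We check that
\begin{equation}\label{eq:commute}
\tilde FV_\varphi z=V_\varphi\tilde Fz.
\end{equation}
\begin{itemize}
\item If $a\le m$, then $\tilde F$ fixes both $z$ and $V_\varphi z$.
\item If $a\ge m+\rho$, then $\tilde F$ acts on both points by a formula $(a,b)\mapsto(2m-a,\,f(a)-b)$, where $f$ is affine. Now use $\varphi(2m-a)=-\varphi(a)$.
\item Otherwise, the first coordinates of $z$ and $\tilde Fz$ are within $\rho$ of $m$, so $V_\varphi$ fixes both of these points.
\end{itemize}
The same cases show that the first coordinate of $\tilde Fz$ lies in $[-\rho,m+\rho]$. Since $F$ is Lipschitz and fixes the origin, $\tilde Fz\in\mathcal R_k(Y')$ for a power of two $Y'\ge Y$ with $Y'=O((m+1)Y)$. If a word $W$ agrees with $V_\varphi$ on $\mathcal R_k(Y')$, then by \eqref{eq:commute} the word $\tilde F^{-1}W\tilde F$ agrees with $V_\varphi$ on $\mathcal R_{k+1}(Y)$.

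Each level of the recursion uses $W$ only once and increases $\log Y$ by $O(1+k+\log(2L))$. Thus the total length is polynomial. To finish, take $k=\beta+2$ and $Y\ge2^\beta$, and conjugate by the horizontal translation by $2^{k-1}L$, which is a multiple of the period.
\end{proof}

An \emph{extended word} is a composition of elementary maps and waves. Each wave contributes $1+|j|+\log(2L)$ to its size. The inverse of a wave is a wave.

\subsection{Evaluating a Circuit}

The \emph{cell} of $p\in\Z^2$ is $p+[-\frac38,\frac38]^2$. A \emph{cell map} is a homeomorphism of $\R^2$ that permutes $\Z^2$ and acts on each cell as a translation. Cell maps form a group. They send points outside the cells to points outside the cells. Let $\Lambda=\{-1,\dots,N+1\}^2$.

\begin{lemma}\label{lem:circuit}
Given a Boolean circuit that recognizes a set $X\subseteq\Lambda$, we can compute in polynomial time an extended word $\Phi$ that is a cell map and satisfies, for all $p\in\Lambda$,
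\[
\Phi(p)\in\Z\times\{0\}\iff p\in X.
\]
\end{lemma}
\begin{proof}
Write $\bit_k(i)=\lfloor i/2^k\rfloor\bmod2$. If $i\in\Z$ and $|a-i|\le\frac38$, then
\[
\tfrac12\bigl(1-\sigma_{2^k}(a+\tfrac12)\bigr)=\bit_k(i).
\]
Hence, for $k,\ell\ge0$, one wave and some translations give a cell map that acts on $\Z^2$ by $(i,j)\mapsto(i,\,j\pm2^\ell\bit_k(i))$. Conjugating the wave by $J$ gives the same operation with the roles of the coordinates exchanged. Integer translations are cell maps too.

Start by translating by $(1,1)$. Both coordinates of a point of $\Lambda$ are now non-negative integers with at most $n+2$ bits. We use the higher bit positions, which hold zeros, as memory. We can copy a bit of either coordinate to an unused position of the other. To negate a bit of $i$, add $2^\ell$ to $j$ and subtract $2^\ell$ times that bit, where position $\ell$ is unused. To take the conjunction of two bits of $i$, add both at position $\ell$ of $j$, where positions $\ell$ and $\ell+1$ are unused. The result appears at position $\ell+1$.

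Copy the input bits of $j$ into $i$, and evaluate the circuit gate by gate, copying each result back into $i$. Then copy every used position of $j$ into $i$, and use these copies to subtract $j$ from itself. Now $j=0$. Finally, add to $j$ one minus the output bit.
\end{proof}

\subsection{Moving Points According to Their Colors}

Fix an instance $\chi$ of \DB. Put $\varepsilon=2^{-19}$ and
\[
d_1=(1,-1),\qquad d_2=(0,1),\qquad d_3=(-1,-1).
\]

\begin{lemma}\label{lem:push}
For each color $c$, we can compute in polynomial time an extended word $\Pi_c$ with the following property. For every $z\in[-1,N+1]^2$ there is $\eta\in[0,\varepsilon]$ such that $\Pi_c(z)=z+\eta d_c$, and:
\begin{enumerate}
\item[(a)] if $\eta>0$, then $z$ lies in the cell of a grid point of color $c$;
\item[(b)] if $z$ is at distance less than $\rho$ from a grid point of color $c$, then $\eta>0$.
\end{enumerate}
\end{lemma}
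\begin{proof}
Let $\mu(b)=b+(b+\rho)^+-(b-\rho)^+$. It has slope $2$ on $[-\rho,\rho]$ and slope $1$ elsewhere. It is the map $b\mapsto b+(b+\rho)^+$ followed by $b\mapsto b-\frac12(b-3\rho)^+$. Thus $M(a,b)=(a,\mu(b))$ is a product of conjugates of $B$ and $B^{-1}$, and is a word.

Let $\gamma(a)=\frac12(1+\sigma_{1/2}(a+\frac14))\in[0,1]$. This function equals $1$ within distance $\frac3{16}$ of $\Z$, and it vanishes at distance at least $\frac5{16}$ from $\Z$. Define
\[
S=M^{-1}V_{\varepsilon\gamma}^{-1}MV_{\varepsilon\gamma}.
\]
With $h=\varepsilon\gamma(a)$, we have $S(a,b)=(a,b+\eta)$, where
\[
\mu(b+\eta)=\mu(b+h)-h=\mu(b)+\operatorname{length}\bigl([b,b+h]\cap[-\rho,\rho]\bigr).
\]
Therefore $0\le\eta\le\varepsilon$, and $\eta>0$ exactly when this length is positive. In particular, $\eta>0$ if $a$ is within $\frac3{16}$ of $\Z$ and $|b|<\rho$. Conversely, if $\eta>0$, then the point and its image lie in a common box $(i,0)+[-\frac5{16},\frac5{16}]\times[-\frac1{16},\frac1{16}]$ with $i\in\Z$.

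Let $A_1(a,b)=(-a+b,-b)$, $A_2(a,b)=(a,b)$ and $A_3(a,b)=(-a-b,-b)$. The map $A_c$ lies in $\mathrm{SL}_2(\Z)$, preserves $\Z\times\{0\}$, and sends $(0,1)$ to $d_c$. Hence $S_c=A_cSA_c^{-1}$ moves every point by $\eta d_c$ for some $\eta\in[0,\varepsilon]$. A point that moves lies, together with its image, in the cell of a point of $\Z\times\{0\}$. Every point at distance less than $\rho$ from $\Z\times\{0\}$ moves.

Let $\Phi_c$ be given by Lemma~\ref{lem:circuit} for $X=\chi^{-1}(c)$, and put $\Pi_c=\Phi_c^{-1}S_c\Phi_c$. A cell that meets $[-1,N+1]^2$ has its center in $\Lambda$. So if $z$ is not in the cell of a point of $X$, then $S_c$ fixes $\Phi_c(z)$. If $z$ is in such a cell, then $\Phi_c$ translates that cell to a cell on $\Z\times\{0\}$, the map $S_c$ keeps the point in this cell, and $\Phi_c^{-1}$ translates it back.
\end{proof}

Let $\Psi^*$ be the composition, in any order, of the maps
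\[
z\mapsto\Pi_c(z-t)+t,\qquad c\in\{1,2,3\},\quad t\in\tfrac1{32}\Z^2\cap[-\tfrac12,\tfrac12]^2.
\]
There are $3\cdot33^2<2^{12}$ such maps. Thus $\Psi^*$ is an extended word of polynomial size. An elementary map at most doubles $1+\|z\|$, and a wave adds at most $|\theta|$ to it. So all points met while evaluating $\Psi^*$ on $[0,N]^2$ lie in $[-2^\beta,2^\beta]^2$ for a polynomially bounded $\beta$. By Lemma~\ref{lem:wave}, we can compute a word $\Psi$ that equals $\Psi^*$ on $[0,N]^2$. This is our instance of \WFP.

Let $z=(a,b)$ be a solution. As the maps above are applied in turn, the point stays at distance less than $2^{12}\varepsilon=\frac1{128}$ from $z$. Lemma~\ref{lem:push} therefore applies each time, and
\[
\Delta:=\Psi(z)-z=\sum_c\alpha_cd_c=(\alpha_1-\alpha_3,\ \alpha_2-\alpha_1-\alpha_3),\qquad\alpha_c\ge0.
\]
If $\alpha_c>0$, then some grid point of color $c$ is within $\frac38+\frac12+\frac1{128}<1$ of $z$. Also, for a grid point $p$ nearest to $z$, some shift $t$ satisfies $\|z-t-p\|\le\frac1{64}$. Since $\frac1{64}+\frac1{128}<\rho$, we get $\alpha_{\chi(p)}>0$. So the $\alpha_c$ are not all zero.

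Since $\clamp(z+\Delta)=z$, a coordinate of $\Delta$ can be positive only if that coordinate of $z$ is $N$, and negative only if it is $0$. We exclude the four sides in turn.
\begin{itemize}
\item If $a=0$, then $\alpha_2=\alpha_3=0$, so $\Delta_1>0$.
\item If $b=N$, then $\alpha_2=0$, so $\Delta_2<0$.
\item If $a=N$ and $b<N$, then $\alpha_1=0$. Now $\Delta_1\ge0$ gives $\alpha_3=0$, so $\Delta_2>0$.
\item If $b=0$ and $0<a<N$, then $\alpha_3=0$. Now $\Delta_1=0$ gives $\alpha_1=0$, so $\Delta_2>0$.
\end{itemize}
Each case is a contradiction. Hence $z$ is an interior point and $\Delta=0$, which gives $\alpha_1=\alpha_3=\alpha_2/2>0$. All three colors occur at distance less than $1$ from $z$, so they occur among the corners of any unit square of the grid that contains $z$. This proves Lemma~\ref{lem:word}.\qed

\section{Proof of Lemma \ref{lem:torus}}\label{sec:torus}

\subsection{Register Programs}\label{sec:register}

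A \emph{register program} acts on a row of real registers by a sequence of the following instructions:
\begin{itemize}
\item \emph{duplicate} replaces a register $s$ by two adjacent registers $s,s$;
\item \emph{add} replaces two adjacent registers $s,t$ by $s+t$;
\item \emph{halve} and \emph{rectify} replace a register $s$ by $s/2$ and by $s^+$, respectively;
\item \emph{insert} creates a register with value $\frac1{16}$ at a given place;
\item \emph{negate} changes the signs of all registers;
\item \emph{turn} replaces a row $(s,t)$ of length two by $(t,-s)$.
\end{itemize}
Let $I=[-\frac1{16},\frac1{16}]$. A run is \emph{safe} if all values stay in $I$, and turns are applied only to values in $\frac12I$.

\begin{lemma}\label{lem:register}
From an instance of \WFP\ we can compute in polynomial time a register program $Q$ that uses at most three registers and has the following properties. For every $\mathbf s\in I^2$, the run is safe and ends with a row $Q(\mathbf s)\in(\frac12I)^2$. Every rational $\mathbf s\in I^2$ with $Q(\mathbf s)=\mathbf s$ yields a solution of the instance.
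\end{lemma}
\begin{proof}
Let $\ell$ be the length of $\Psi$, and put $\delta=2^{-(n+\ell+7)}$ and $c=\delta N$. We can add any power of two not exceeding $\frac1{16}$ to a register by inserting, halving repeatedly, and adding.

The program starts by performing the following twice: rectify both registers, negate, and add $c$ to both. This is safe, and it replaces each register $s$ by $c-(c-s^+)^+=\min\{s^+,c\}$. The row is now $\delta\clamp(\mathbf s/\delta)$.

The program then applies the factors of $\Psi$ at scale $\delta$. The map $J$ is a turn, $D^{-1}$ is a halving, and $T$ adds $\delta$. For $D$, $U$ and $B$, duplicate the first register. For $D$, add the copy to the first register. For $U$, add it to the last register. For $B$, rectify it and add it to the first register. After each factor, the values have absolute value at most $\delta2^\ell(N+1)\le\frac1{64}$. So the run is safe, and $Q(\mathbf s)=\delta\Psi(\clamp(\mathbf s/\delta))$. If $Q(\mathbf s)=\mathbf s$, then $z=\clamp(\mathbf s/\delta)$ is a solution.
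\end{proof}

\subsection{Queue Programs}

We next pass to a first-in first-out queue of numbers in $(0,1)$. A \emph{gate} $[\tau;q]$ consists of a nonempty string $\tau$ over $\{\mathsf H,\mathsf P\}$ and an integer $q\ge1$. It sets $r=1$ and reads the letters of $\tau$ from left to right:
\[
\mathsf H:\ \ r\leftarrow r/2;\qquad\qquad
\mathsf P:\ \ \text{pop an entry }y\text{ and set }r\leftarrow\max\{r-y,\,r/2\}.
\]
It then pushes $q$ copies of $r$, which again lies in $(0,1)$. A \emph{queue program} is a sequence of gates that starts and ends with four entries, pops all four initial entries, and never pops from an empty queue. A \emph{fixed point} is a queue in $(0,1)^4$ that the program reproduces.

\begin{lemma}\label{lem:queue}
From $Q$ we can compute in polynomial time a queue program whose rational fixed points yield rational points $\mathbf s\in I^2$ with $Q(\mathbf s)=\mathbf s$. Its gates come from a fixed finite list, and its queue has bounded length.
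\end{lemma}
\begin{proof}
We store a register $s$ as two consecutive entries $\frac14+s$. A letter $\mathsf P$ subtracts $y$ whenever $y\le r-y$. Therefore
\begin{align}
\mathsf{PPH}&:\ (\tfrac14+s,\ \tfrac14+t)\mapsto\tfrac14-\tfrac{s+t}2\qquad\text{if }s\le\tfrac14\text{ and }s+2t\le\tfrac14,\label{eq:pph}\\
\mathsf{HP}&:\ \tfrac14+s\mapsto\tfrac14+(-s)^+.\label{eq:hp}
\end{align}
In particular, $\gate{PPH}2$ removes a register $s\in I$ from the front and appends $-s$. One such gate performs a turn, and one such gate for each register performs a negation.

Every other instruction takes two passes through the queue. In each pass we treat the registers from left to right, using the following gates. Registers that the instruction does not involve use the line ``keep''.
\begin{center}
\begin{tabular}{lll}
\toprule
&First pass&Second pass\\
\midrule
keep&$\gate{PPH}2$&$\gate{PPH}2$\\
duplicate&$\gate{PPH}2$&$\gate{PPH}4$\\
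halve&$\gate{HH}1\ \gate{PPH}1$&$\gate{PPH}2$\\
rectify&$\gate{PPH}1$&$\gate{HP}2$\\
insert&$\gate{HH}1\ \gate{HHH}1$&$\gate{PPH}2$\\
add&$\gate{HH}1\ \gate{PPHH}2\ \gate{PPHH}2$&$\gate{PPPPP}2$\\
\bottomrule
\end{tabular}
\end{center}
In a safe run, the first five lines are correct by \eqref{eq:pph} and \eqref{eq:hp}. For the last line, the first pass produces the entry $\frac14$, two entries $\frac18-\frac s2$ and two entries $\frac18-\frac t2$. Subtracting all five from $1$ leaves $\frac14+s+t\ge\frac6{32}$. The last four entries are at most $\frac5{32}$, so every $\mathsf P$ in the second pass does subtract its entry.

The line ``halve'' has a further property: it produces a register in $I$ from \emph{any} two entries in $(0,1)$. Indeed, no letter reduces $r$ by more than half, so the first pass produces $\frac14$ and some $y\ge\frac18$. The second pass then produces two copies of $\frac12\max\{\frac34-y,\frac38\}\in[\frac3{16},\frac5{16}]$.

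Our queue program first halves both registers, in the same two passes. It then runs $Q$, and finally doubles both registers by duplicating and adding. On any initial queue, the first step produces some $\mathbf s\in I^2$, and so the final queue stores $2Q(\mathbf s)\in I^2$. At a fixed point, the initial queue also stores $2Q(\mathbf s)$. The first step is then an exact halving, and $\mathbf s=Q(\mathbf s)$.
\end{proof}

\subsection{Construction of the Win-Lose Game}

Identify the four final entries of the queue program with its four initial entries, and regard the gates as cyclically ordered. Each entry is then written by one gate and read by one letter $\mathsf P$. We call the entries \emph{wires}. Since the queue is first-in first-out, the wires are written and read in the same cyclic order.

We define a digraph $G$ with all weights $1$. For each letter of each gate, create a \emph{left station} with head $u$ and exit $w$, a \emph{right station} with head $u'$ and exit $w'$, and two more vertices $g$ and $m$. Besides $u\to w$ and $u'\to w'$, create the arcs
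\[
u\to g,\qquad u'\to g,\qquad g\to m,\qquad m\to w,\qquad m\to w'.
\]
If the letter is not the first of its gate, add the arc $m^-\to g$, where $m^-$ is the vertex $m$ of the previous letter.

If the letter is $\mathsf P$, its left station is called the \emph{station of the wire} that it reads. We give this station a second exit, called the \emph{inlet} of the wire. For each gate, add an arc from the vertex $m$ of its last letter to the inlet of each wire that it writes. See Figure~\ref{fig:gate}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.2cm,y=1.15cm,>=stealth,
 r/.style={draw,rectangle,minimum size=7mm,inner sep=1pt},
 c/.style={draw,circle,minimum size=7mm,inner sep=0pt}]
\foreach \i/\y in {1/0,2/2}{
 \node[r] (u\i) at (0,\y) {$u_\i$};
 \node[c] (w\i) at (0,\y+1) {$w_\i$};
 \node[c] (g\i) at (2,\y) {$g_\i$};
 \node[r] (m\i) at (2,\y+1) {$m_\i$};
 \node[r] (v\i) at (4,\y) {$u'_\i$};
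 \node[c] (z\i) at (4,\y+1) {$w'_\i$};
 \draw[->,very thick] (u\i)--(w\i);
 \draw[->,very thick] (v\i)--(z\i);
 \draw[->] (u\i)--(g\i); \draw[->] (v\i)--(g\i);
 \draw[->] (g\i)--(m\i);
 \draw[->] (m\i)--(w\i); \draw[->] (m\i)--(z\i);
}
\node[c] (e) at (4,4) {$e$};
\draw[->] (m1)--(g2); \draw[->] (m2)--(e);
\draw[->,dotted,thick] (w1)--(u2);
\draw[->,dotted,thick] (z1)--(v2);
\draw[->,dotted,thick] (z2)--(e);
\end{tikzpicture}
\caption{A gate with two letters that writes one wire, whose inlet is $e$. Dotted arrows are stretches of the track. Squares are rows and circles are columns.}
\label{fig:gate}
\end{figure}

It remains to arrange the stations in a track. Consider two cyclic lists. The list $\mathcal L_1$ contains the left stations in the order of the program. The list $\mathcal L_2$ contains, for each gate in order, its right stations followed by the stations of the wires that it writes. The common members of the two lists are exactly the stations of wires, and they occur in the same cyclic order in both. We can therefore merge the lists. Between the stations of two consecutive wires, place first the intervening members of $\mathcal L_1$ and then those of $\mathcal L_2$. Join every exit to the head of the next station in the merged order.

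The digraph $G$ is bipartite, with the heads and the vertices $m$ on one side. Deleting the heads leaves an acyclic digraph, so the stations form a track.

\begin{lemma}\label{lem:simulate}
Every equilibrium vector $x$ of $G$ yields a fixed point of the queue program.
\end{lemma}
\begin{proof}
We first show that $x(m)<1$ for every letter, by induction along its gate. We have $x(u)+x(m)=\pay(w)\le1$ and $x(u')+x(m)=\pay(w')\le1$. Suppose that $x(m)=1$. Then $x(u)=x(u')=0$. Also $x(g)=\pay(m)=1$, and hence $\pay(g)=1$. This requires a previous letter with $x(m^-)=1$, contrary to the induction hypothesis.

The load of each exit is $x(m)$ for a single vertex $m$, so Lemma~\ref{lem:track}(b) applies. Assign to each letter the number $r=1-x(m)>0$. Assign to each wire the number $r$ of the last letter of the gate that writes it. Then
\[
x(u')=r,\qquad
x(u)=\begin{cases}r&\text{for a letter }\mathsf H,\\
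\min\{r,y\}&\text{for a letter }\mathsf P\text{ that reads a wire of value }y.\end{cases}
\]
Let $r^-=1-x(m^-)$, with $r^-=1$ for the first letter of a gate. The inequality $\pay(g)\le1$ says that $x(u)+r\le r^-$. Since $x(u)>0$, we get $r<1$, that is, $x(m)>0$. Thus $x(g)=\pay(m)=1$, and so $\pay(g)=1$. We conclude that $x(u)+r=r^-$.

For a letter $\mathsf H$, this says $r=r^-/2$. For a letter $\mathsf P$, it says $\min\{2r,r+y\}=r^-$, which is equivalent to $r=\max\{r^--y,\,r^-/2\}$. So the wire values lie in $(0,1)$ and obey all the gates. The values of the four initial wires form a fixed point.
\end{proof}

\subsection{Embedding into the Torus}

\begin{lemma}\label{lem:embed}
The digraph $G$ embeds in the torus, has bounded bandwidth, and can be made planar by deleting a bounded number of arcs.
\end{lemma}
\begin{proof}
The track is a cycle in which some paths of length two are doubled. Draw it along a non-separating simple closed curve of the torus, with all inlets on the same side. Its complement consists of one quadrilateral for each wire and one annulus.

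The two boundaries of the annulus both follow the track, in the same direction around the annulus. The first passes through all heads and all exits other than inlets. It meets the left stations in the order $\mathcal L_1$. The second passes through all heads, all inlets, and the exits of the stations that have only one exit. It meets the right stations and the inlets in the order $\mathcal L_2$.

Both lists visit the gates in the same cyclic order. Hence disjoint curves across the annulus cut it into discs, one for each gate. The disc of a gate has the left stations of the gate on one side. On the other side it has the right stations, followed by the inlets to which the gate writes. Draw the gate in its disc as in Figure~\ref{fig:gate}. This embeds $G$ in the torus.

Every gate pushes at least one entry, and the queue has bounded length. So every wire is read within a bounded number of gates after it is written. Consecutive wires are written by the same gate or by consecutive gates. It follows that the writers and readers of two consecutive wires lie in a cyclic interval of gates of bounded length. This interval contains the gate of every station lying between the stations of these two wires. Group the vertices according to the gate whose letter created them. The groups have bounded size, and arcs only join groups at bounded cyclic distance. Thus the bandwidth is bounded.

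Finally, take the arc from the head to the exit of some right station. Its midpoint appears on both boundaries of the annulus. By the previous paragraph, the two appearances lie in discs at bounded cyclic distance. Join them by a simple curve through the intervening discs that avoids the vertices and crosses a bounded number of arcs. On the torus this is a closed curve that crosses the track exactly once, so it is non-separating and its complement is an annulus. Deleting the arcs that it crosses leaves a planar digraph.
\end{proof}

All constructions and all decodings above take polynomial time. Lemma~\ref{lem:torus} now follows from Lemma~\ref{lem:scale} and Lemmas~\ref{lem:register}--\ref{lem:embed}.\qed

\section{Proof of Lemma \ref{lem:planar}}\label{sec:planar}

We again simulate the program $Q$ of Lemma~\ref{lem:register}. With arcs of weight $2$ we can change the sign of a single register, and this removes the need for a handle.

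\subsection{Planar Games with Payoffs 0, 1 and 2}\label{sec:weighted}

The digraph will consist of a track and \emph{chords}, which are arcs from a head to an exit of another station. Only an arc from a head to an exit of its own station may have weight $2$. We take the heads as rows and the exits as columns. Then the payoff $2$ occurs only in $M_C$. Throughout, $x$ is an equilibrium vector.

\paragraph{Constants}
A \emph{pin} is a sequence of consecutive stations with heads $v_1,\dots,v_j$ and one exit each. The arc from $v_i$ to its exit has weight $\omega_i$. For $i>1$, this exit receives a chord from $v_{i-1}$. No other chords enter the pin. Put $e_0=0$ and $e_i=(1-e_{i-1})/\omega_i$, and call $e_j$ the \emph{value} of the pin. We use the weight sequences
\[
(2),\quad(2,2),\quad(2,2,2),\quad(2,2,2,1,2),\quad(2,2,2,2,1),
\]
whose values are $\frac12$, $\frac14$, $\frac38$, $\frac3{16}$ and $\frac{11}{16}$. In all of them, $e_i<1$ for every $i$.

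We claim that
\begin{equation}\label{eq:pin}
x(v_i)\le e_i,\quad\text{with equality if the head following $v_i$ on the track is positive.}
\end{equation}
We use induction on $i$. If $x(v_i)>0$, then the load of its exit is exactly $e_{i-1}$, so $x(v_i)\le e_i$. If the following head is positive, then this exit has payoff $1$ by Lemma~\ref{lem:track}(a). Its load is at most $e_{i-1}<1$, so $x(v_i)>0$, and hence $x(v_i)=e_i$.

\paragraph{Blocks}
A \emph{block} of type $(\omega;c_0,\dots,c_k)$, where $k\in\{1,2\}$, is the following stretch of track:
\[
\text{pin of value }c_k,\ \ \text{station }k,\ \ \dots,\ \ \text{pin of value }c_0,\ \ \text{station }0.
\]
Station $i$ has a head $u_i$ and an exit $z_i$, which receives a chord from the last head of the preceding pin. For $i\ge1$ it has a second exit $w_i$, which receives a chord from $u_{i-1}$. The arc $u_0\to z_0$ has weight $\omega$. The \emph{output} of the block is $u_k$. Its \emph{inputs} are at most two outputs of other blocks, each joined to $z_0$ by a chord. Let $\Sigma$ be the sum of $x$ over the inputs.

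Draw the block along a line segment, with the exits $z_i$ on one side, called the input side, and the exits $w_i$ on the other, called the output side. Draw the chords leaving the heads of a pin on alternate sides, with the last one on the input side. Two such chords on the same side span disjoint stretches of the track. Draw each chord $u_{i-1}\to w_i$ on the output side, around the pin that lies between its ends. This drawing has no crossings. The vertex $z_0$ is accessible from the input side, and $u_k$ is accessible from the output side.

By \eqref{eq:pin}, we always have $x(u_i)\le1-c_i$. So every load in the block is smaller than $1$, provided that
\begin{equation}\label{eq:small}
c_0+\Sigma<1.
\end{equation}
If \eqref{eq:small} holds in every block, then Lemma~\ref{lem:track}(b) and \eqref{eq:pin} give
\[
x(u_0)=\frac{1-c_0-\Sigma}{\omega},\qquad x(u_i)=1-\max\{x(u_{i-1}),c_i\}\quad(i\ge1).
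\]
For $k=2$, the output is therefore $x(u_0)$ truncated to the interval $[c_1,1-c_2]$. We use the following blocks. In the table, $s,t\in I$, and $s+t\in I$ where there are two inputs.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Name&Type&Inputs&Output\\
\midrule
$\mathsf{Neg}$&$(1;\frac12,\frac3{16},\frac{11}{16})$&$\frac14+s$&$\frac14-s$\\
&&none&$\frac14+\frac1{16}$\\
$\mathsf{Sum}$&$(1;\frac14,\frac3{16},\frac{11}{16})$&$\frac14+s,\ \frac14+t$&$\frac14-s-t$\\
&&$\frac12+s$&$\frac14-s$\\
$\mathsf{Half}$&$(2;\frac14,\frac3{16},\frac{11}{16})$&$\frac14+s$&$\frac14-\frac s2$\\
$\mathsf{Rect}$&$(1;\frac12,\frac14,\frac{11}{16})$&$\frac14+s$&$\frac14+(-s)^+$\\
$\mathsf{Up}$&$(1;\frac14,\frac38)$&$\frac14+s$&$\frac12+s$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Simulating the Program}
Let \emph{flip} be the instruction that changes the sign of one register. Replace each negation in $Q$ by flips. Replace each turn by the steps
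\[
(s,t)\mapsto(s+t,\,t)\mapsto(s+t,\,-s)\mapsto(t,\,-s).
\]
Each step duplicates a register, possibly flips the copy, and adds the copy to the other register. Since $s,t\in\frac12I$, all values stay in $I$.

Store a register $s$ as an output of value $\frac14+s$. Each instruction is performed by two layers of blocks:
\begin{center}
\begin{tabular}{lccccccc}
\toprule
&keep&duplicate&add&halve&rectify&insert&flip\\
\midrule
First&$\mathsf{Neg}$&$\mathsf{Neg}$&$\mathsf{Sum}$&$\mathsf{Half}$&$\mathsf{Neg}$&none&$\mathsf{Up}$\\
Second&$\mathsf{Neg}$&$\mathsf{Neg},\mathsf{Neg}$&$\mathsf{Neg}$&$\mathsf{Neg}$&$\mathsf{Rect}$&$\mathsf{Neg}$&$\mathsf{Sum}$\\
\bottomrule
\end{tabular}
\end{center}
The last layer of the program supplies the inputs of the first.

Draw the layers on consecutive radial segments of an annulus in the plane, with the registers ordered from the inside outwards. Let the track run along these segments alternately outwards and inwards, passing to the next segment along the outer or inner boundary. The number of layers is even, so the track closes up. Reflect each block if necessary so that its input side faces the previous layer. The chords between consecutive layers respect the order of the registers, so they can be drawn without crossings. Thus the resulting digraph $G'$ is planar. The layers have bounded size, so its bandwidth is bounded.

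We verify \eqref{eq:small} using only the bounds $x(u_k)\le1-c_k$. The output of $\mathsf{Up}$ is at most $\frac58$, and it is used only as the single input of $\mathsf{Sum}$. All other outputs are at most $\frac5{16}$. So $c_0+\Sigma\le\frac14+\frac58$ in a block $\mathsf{Sum}$, and $c_0+\Sigma\le\frac12+\frac5{16}$ in every other block. Both bounds are smaller than $1$.

Hence all blocks behave as described. The two outputs of the last layer lie in $[\frac3{16},\frac5{16}]$, so they store some $\mathbf s\in I^2$. The layers perform the run of $Q$ on $\mathbf s$, and therefore $Q(\mathbf s)=\mathbf s$. With Lemmas~\ref{lem:scale} and~\ref{lem:register}, this proves the first assertion of Lemma~\ref{lem:planar}.

\subsection{Win-Lose Games without a $K_5$ Minor}

We remove each weight $2$ by forcing two vertices to have the same value. This is a form of the column simulation used in \cite{AKV05,BFGS26}. The version below meets the rest of the digraph in only three vertices.

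Let $u\to w$ be an arc of weight $2$ in $G'$. Create new vertices $h,u',g,g'$, and redirect the arcs entering $u$ so that they enter $h$. Give $u\to w$ weight $1$, and add the arcs
\[
h\to g,\quad u'\to g,\quad g\to u,\qquad
h\to g',\quad u\to g',\quad g'\to u',\qquad u'\to w.
\]
Doing this for every arc of weight $2$ gives a digraph $G''$ with unit weights and bounded bandwidth. It is bipartite, with $h$ and $u'$ on the side of $u$.

Let $x$ be an equilibrium vector of $G''$. If $x(u)>0$, then $x(g)>0$, so $x(h)+x(u')=\pay(g)=1$. Since $x(h)+x(u)=\pay(g')\le1$, we get $x(u')\ge x(u)$. Symmetrically, $x(u')>0$ implies $x(u)\ge x(u')$. Hence $x(u)=x(u')$ in all cases, and the two vertices together contribute $2x(u)$ to $\pay(w)$. In particular, $x(u)\le\frac12$. So if $x(u)>0$, then $x(h)\ge\frac12$ and $\pay(h)=1$.

Now restrict $x$ to the vertices of $G'$. The payoff of $u$ in $G'$ equals that of $h$ in $G''$, so it is at most $1$, with equality if $x(u)>0$. The payoffs of all other vertices are unchanged. The restriction is nonzero: otherwise all vertices $u'$ and $h$ would be zero, and then so would all vertices $g$ and $g'$. Thus it is an equilibrium vector of $G'$, and Section~\ref{sec:weighted} decodes it.

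It remains to exclude a $K_5$ minor. A head $u$ with an arc of weight $2$ belongs to a pin or is the head $u_0$ of a block. So exactly one chord leaves it. Its one or two incoming arcs are consecutive in the plane drawing, since two such arcs bound an empty quadrilateral. We can therefore split $u$, preserving planarity, into adjacent vertices $h$ and $u$, where $h$ takes the incoming arcs. Now $u$ has degree three, so we can draw an edge $hw$ alongside the path $h,u,w$. After doing this for all such heads, we have a planar graph in which each triple $\{h,u,w\}$ is a triangle.

Along each of these triangles, glue the complete bipartite graph with parts $\{h,u,u'\}$ and $\{g,g',w\}$, together with the edge $hu$. The result contains the underlying graph of $G''$. Each glued graph is connected and has six vertices and ten edges. Any minor of it with five vertices has at most nine edges, so it has no $K_5$ minor. Gluing two $K_5$-minor-free graphs along a triangle gives a $K_5$-minor-free graph \cite{Wag37}. Hence $G''$ has no $K_5$ minor. This completes the proof of Lemma~\ref{lem:planar}.\qed

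\end{document}
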